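# Extrema with Polynomial Constraints on Velocities: Complete Tests and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Kuhn-Tucker theory of extrema constrained by a Pfaff system can be completed to a necessary and sufficient test. The data are polynomial, the forms are independent at the point under study, and the admissible curves are the regular $C^k$ integral curves. There are three results:

- If the degree of nonholonomy is at most two and $k$ is finite, there is an explicit test. It is semialgebraic in the data and decidable for rational data.
- In general, the sets of parameters giving a minimum for $k=1,2,\dots,\infty$ form an increasing chain whose first member is $F_\sigma$ and whose other members are coanalytic. Every such chain occurs, already for three fixed Pfaff equations with degree of nonholonomy three (two equations if $k$ is bounded). Hence there is no general algorithm for any $k$, and no general Borel criterion for $k\ge2$.
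- For nonoscillating curves and finite $k$, the theory of Hardy fields gives a semialgebraic test, decidable for rational data, in every degree.

**Mathematics Subject Classification 2020:** 90C30, 58A17, 03E15, 03D35

**Key words:** nonholonomic programming, selector of curves, Pfaff system, coanalytic set, undecidability

## 1 Extremum constrained by regular integral curves

Consider a function and $p<n$ Pfaff forms

$$f(x,\lambda),\qquad \omega^a=\sum_{j=1}^n\omega^a_j(x,\lambda)\,dx^j,\quad a=\overline{1,p},$$

where $x\in\mathbf R^n$ and $\lambda\in\mathbf R^d$ is a parameter. We call these data a *polynomial family* if $f$ and the $\omega^a_j$ are real polynomials and the forms are independent at $x=0$ for every $\lambda$. We use the selectors of curves of Udrişte, Dogaru, Ferrara and Ţevy [18].

**1.1. Definition.** For $k\in\{1,2,\dots,\infty\}$, the selector $\hat\Gamma_k$ consists of the $C^k$ integral curves $\alpha:[0,\varepsilon)\to\mathbf R^n$ of the system $\omega^a=0$ with $\alpha(0)=0$ and $\alpha'(0)\ne0$. Such a curve is a *descent curve* if $f(\alpha(\tau_j),\lambda)<f(0,\lambda)$ for some sequence $\tau_j\downarrow0$. If there is none, the origin is a *minimum point constrained by* $\hat\Gamma_k$. We denote by $M_k$ the set of $\lambda$ for which this happens.

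A one-sided integral curve extends to a two-sided one of the same class, so this agrees with [18]. Clearly $M_1\subset M_2\subset\dots\subset M_\infty$.

**1.2. Definition.** The system has *degree of nonholonomy* at most $s$ at a point if the vector fields annihilated by the forms, with their brackets of length at most $s$, span $\mathbf R^n$ at that point.

Without constraints, regular $C^1$ curves detect exactly the local minima ([18, Theorem 1.3]; see also [5], [6]). With Pfaff constraints, [18] gives a necessary multiplier rule for $k=1$ and a sufficient second order condition for $k=2$. For ordinary local minima under polynomial point constraints, Tarski's theorem [17] closes the gap between necessary and sufficient conditions. The next two theorems show how far this is possible for velocity constraints.

**1.3. Theorem.** *Let $k$ be finite. If a polynomial family has degree of nonholonomy at most two at the origin for every $\lambda$, then $M_k$ is semialgebraic. For such problems with rational data, an algorithm decides whether the origin is a minimum point constrained by $\hat\Gamma_k$.*

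Recall that a set is *analytic* if it is a continuous image of a Borel subset of a Polish space, and *coanalytic* if its complement is analytic. There are coanalytic subsets of $\mathbf R$ which are not Borel [7].

**1.4. Theorem.** *a) Subsets $A_1\subset A_2\subset\dots\subset A_\infty$ of $\mathbf R^d$ are the sets $M_1,M_2,\dots,M_\infty$ of a polynomial family iff $A_1$ is $F_\sigma$ and all the others are coanalytic.*

*b) Fix $d$ and $\kappa\in\{1,2,\dots,\infty\}$. There are a Pfaff system without parameters and a polynomial $F(x,\lambda,c)$, both with integer coefficients, with the following property. For every chain as in a), there is $c\in\mathbf R$ such that $f=F(\cdot,\cdot,c)$ has $M_k=A_k$ for all $k\le\kappa$.*

*The system has two forms if $\kappa<\infty$ and three if $\kappa=\infty$. At every point the forms are independent and the degree of nonholonomy is at most three.*

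Theorem 1.3 is proved in §2, and Theorem 1.4 in §§3-5. Nonoscillating curves are treated in §6.

**Remark.** The estimates of §2 are related to Whitney extension for horizontal curves: see Sacchelli and Sigalotti [13] for $k=1$ in degree two, and [9], [14] for $C^k$ curves in Heisenberg and free step two groups. The difference between $C^1$ and twice differentiable test curves goes back to Rosenthal [12]; see also [3]. The closest undecidability results known to me concern nonzero power series solutions of algebraic differential equations [15], [4]. They do not cover our curves, which may be flat and need to satisfy an inequality only along a sequence.

Two older ideas enter §4. One is to detect integers by the zeros of the sine [10]. The other is to impose equations through the integral of a nonnegative function, as in the theory of rigid curves [2] and in hardness proofs for controllability [16].

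## 2 Extremum with constraints of degree two

In this section $k$ is finite. Choose linear coordinates $(t,y,z)\in\mathbf R\times\mathbf R^m\times\mathbf R^p$ in which the common kernel of the forms at the origin is $z=0$. Choose also a polynomial map $P:\mathbf R\to\mathbf R^m$ of degree at most $k$ with $P(0)=0$. We call these two choices a *frame*.

Let $X$ be the vector field near the origin which is annihilated by the forms and has $(t,y)$-components $(1,P'(t))$. The map $(t,y,z)\mapsto\exp(tX)(0,y,z)$ defines *adapted coordinates*. It keeps $t$, and the new $y$ is the old $y-P(t)$. In these coordinates $X=\partial_t$, so the system becomes

$$dz=B(t,y,z)\,dy,\qquad B(0)=0.$$

Let $\sum_{j\ge1}t^jB_j$ be the Taylor series of $B(t,0,0)$. Put

$$E_0=0,\qquad E_j=\operatorname{Im}B_1+\dots+\operatorname{Im}B_j\quad(j<k),\qquad E_k=\mathbf R^p,$$

and let $\pi_j$ be the orthogonal projection on $E_j\cap E_{j-1}^\perp$. Define

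$$Q_\varepsilon=\{0<t<\varepsilon,\ \ |y|<\varepsilon t^k,\ \ |\pi_jz|<\varepsilon t^{k+j},\ j=\overline{1,k}\}.$$

**2.1. Theorem.** *Let $f$ be continuous. Let the forms be smooth and independent, with degree of nonholonomy at most two at the origin. Then the origin is a minimum point constrained by $\hat\Gamma_k$ iff for every frame there is $\varepsilon>0$ such that $f\ge f(0)$ on $Q_\varepsilon$.*

**Proof.** Put $C[a,b]=(\partial_yB(0)a)b$. Consider an integral curve $(t,y(t),z(t))$ from the origin with $|y'|\le\varepsilon T^{k-1}$ on $[0,T]$, where $\varepsilon\le1$ and $T$ is small. Along it $B=O(T)$, so $y=O(\varepsilon T^k)$ and $z=O(\varepsilon T^{k+1})$. Taylor's formula gives

$$z(T)=\sum_{j=1}^kB_j\int_0^Tt^jy'\,dt+\int_0^TC[y,y']\,dt+O(\varepsilon T^{2k+1}).\tag{1}$$

Since $\pi_jB_i=0$ for $i<j$, it follows that $\pi_jz(T)=O(\varepsilon T^{k+j})$.

*Sufficiency.* Given an admissible curve, choose linear coordinates with $t'(0)>0$ and use $t$ as parameter. Take for $P$ the Taylor polynomial of $y(t)$ of order $k$. In adapted coordinates $y'=o(t^{k-1})$. Hence, for every $\varepsilon$, the curve lies in $Q_\varepsilon$ for small $t>0$. It is therefore not a descent curve.

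*Necessity.* Fix a frame. For $\eta\in C_c^\infty((0,2),\mathbf R^m)$ take $y(t)=T^k\eta(t/T)$ and define

$$\mathcal E_T(\eta)=\Big(T^{-k}y(T),\ \sum_jT^{-k-j}\pi_jz(T)\Big).$$

By (1), as $T\to0$ this converges, uniformly for $|\eta'|\le1$, to

$$\mathcal E(\eta)=\Big(\eta(1),\ \sum_{j=1}^k\pi_jB_j\int_0^1s^j\eta'\,ds+\pi_k\int_0^1C[\eta,\eta']\,ds\Big).$$

We construct a continuous right inverse $S$ of $\mathcal E$, with $S(0)=0$ and with values in a finite dimensional space $W$.

For $\eta$ supported in $(1/2,2)$, the moments $\int_0^1s^j\eta'\,ds$, $0\le j<k$, can be prescribed freely. Moreover, $\pi_jB_j$ maps onto $\operatorname{Im}\pi_j$ for $1\le j<k$. Thus a linear choice of $\eta$ gives the required values to all components of $\mathcal E$ except the one in $\operatorname{Im}\pi_k$.

We correct that component by functions with disjoint supports in $(0,1/2)$, on which $\mathcal E$ is additive. The hypothesis on brackets says that the vectors $B_1a$ and $C[a,b]-C[b,a]$ span $\mathbf R^p$. Let $\psi$ be a bump function with $\int\psi\ne0$, and put $\varphi=\psi^{(k)}$. For $\eta=c(a\varphi+b\varphi')$ the moments of order at most $k$ vanish, and

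$$\mathcal E(\eta)=\Big(0,\ c^2\Big(\int\varphi'^2\Big)\pi_k\big(C[b,a]-C[a,b]\big)\Big).$$

Exchanging $a$ and $b$ reverses the sign. If $k\ge2$, then $\pi_kB_1=0$, so these vectors span $\operatorname{Im}\pi_k$. If $k=1$, we also use $\mathcal E(ca\psi)=(0,-c(\int\psi)B_1a)$. Choose a basis of $\operatorname{Im}\pi_k$ among these vectors, and reserve one subinterval for each basis vector and each sign. The coefficients $c$ can then be taken continuous in the required correction, and zero when it is zero. This gives $S$.

Given $\delta\in(0,1)$, choose $r>0$ with $\|S(\zeta)\|_{C^k}<\delta$ for $|\zeta|\le r$. For small $T$ we have $|\mathcal E_T(S\zeta)-\zeta|\le r/2$ on this ball. Brouwer's theorem, applied to $\zeta\mapsto\zeta_0+\zeta-\mathcal E_T(S\zeta)$, shows that every $\zeta_0$ with $|\zeta_0|\le r/2$ is attained. So, for small $\varepsilon$, every point of $Q_\varepsilon$ is reached with some $\eta\in W$ of norm less than $\delta$.

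Suppose now that every $Q_\varepsilon$ contains a point where $f<f(0)$. Choose such points successively, reached at times $T_j\downarrow0$ by $y_j=T_j^k\eta_j(t/T_j)$, with $\eta_j\in W$ and $\|\eta_j\|_{C^k}\to0$. Take $T_{j+1}<T_j/2$ so small that:

- $y_j$ vanishes on $[0,2T_{j+1}]$;
- the solution driven by $y_j$ from any initial value $|z|\le T_{j+1}$ still satisfies $f<f(0)$ at time $T_j$.

Then $y=\sum y_j$ is $C^k$, with zero $k$-jet at $0$. The corresponding integral curve has $z(2T_{j+1})=O(T_{j+1}^{k+1})$, and $z$ is constant on intervals where $y'=0$. Hence $f<f(0)$ at $T_j$ for large $j$, and we have a descent curve. ∎

**Proof of Theorem 1.3.** The adapted coordinates $t,y$ are polynomials in $x$. Replace $z$ by its Taylor polynomial of order $2k$, and add the condition $|x|<\varepsilon$ to the definition of $Q_\varepsilon$. For small $\varepsilon$, on both versions of $Q_\varepsilon$ we have $|x|=O(t)$, so the two versions of $z$ differ by $O(t^{2k+1})$. Each set of either family therefore contains a set of the other, and the criterion is unchanged.

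The Taylor coefficients used and the projections $\pi_j$ are semialgebraic functions of the frame and of the data, given by explicit formulas. Thus the criterion is a first order formula over the real field, which can be written effectively. Tarski's theorem applies. ∎

## 3 Selectors of plane curves

**3.1. Definition.** Let $U$ be an open set of points $(t,y,\lambda)\in\mathbf R^2\times\mathbf R^d$, contained in the cone $|y|<t$. We denote by $H_k(U)$ the set of $\lambda$ for which there are a function $y\in C^k[0,\varepsilon)$ with $y(0)=0$ and a sequence $T_j\downarrow0$ such that $(T_j,y(T_j),\lambda)\in U$.

**3.2. Lemma.** *Let $D_1\supset D_2\supset\dots\supset D_\infty$ be analytic subsets of $\mathbf R^d$, with $D_1$ of type $G_\delta$. Then there is $U$ such that $H_k(U)=D_k$ for every $k$.*

**Proof.** Write $D_1=\bigcap_hW_h$, with $W_h$ open and decreasing. Write also

$$D_k=\bigcup_{a\in\mathbf N^{\mathbf N}}\ \bigcap_{j\ge1}O^k_{a|j},$$

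where the open sets $O^k_s$ are indexed by nonempty finite sequences $s$ and decrease when $s$ is extended. To obtain them, represent a nonempty $D_k$ as a continuous image of $\mathbf N^{\mathbf N}$ [7]. Then take the $1/|s|$-neighbourhood of the image of the sequences extending $s$. For empty $D_k$ take empty sets.

The pairs $\nu=(k,s)$ will be called *nodes*. Nodes with the same $k$ are ordered by extension, and nodes with different $k$ are incomparable. Number them injectively by integers $h(\nu)\ge1$.

To the nodes with $|s|=1$ assign disjoint rational open intervals $J_\nu\subset(0,1/2)$. Given $J_\nu$, with midpoint $c_\nu$, choose a rational $0<t_\nu<1/(8h(\nu))$ such that $J_\nu$ contains the $2t_\nu^{1/3}$-neighbourhood of $c_\nu$. Put

$$I_\nu=\big(c_\nu-t_\nu^{h(\nu)},\ c_\nu+t_\nu^{h(\nu)}\big),$$

and assign to the immediate successors of $\nu$ disjoint rational open subintervals of $I_\nu$. Thus incomparable nodes have disjoint intervals $J_\nu$.

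Let $\gamma_k(t)=t^{k-1/2}$ for finite $k$, and $\gamma_\infty=0$. Define $U$ as the union of the sets

$$U_\nu=\{t_\nu/2<t<2t_\nu,\ \ y/t-\gamma_k(t)\in I_\nu,\ \ \lambda\in O^k_s\cap W_{h(\nu)}\}.$$

Suppose $\lambda\in D_k$, and choose $a$ with $\lambda\in\bigcap_jO^k_{a|j}$. The closure of each interval $I_{(k,a|j+1)}$ lies in $I_{(k,a|j)}$, so these intervals have a common point $c$. The $C^k$ function $y=ct+t\gamma_k(t)$ shows that $\lambda\in H_k(U)$.

Conversely, let $y$ and $T_j$ witness $\lambda\in H_l(U)$. After passing to a subsequence, the points lie in sets $U_{\nu_j}$ with distinct nodes. Then $h(\nu_j)\to\infty$, so $\lambda\in D_1$. This settles $l=1$.

For $l\ge2$ put $c=y'(0)$. Since $y(t)/t=c+O(t)$, we have $|c-c_{\nu_j}|=O(t_{\nu_j}^{1/2})$, so $c\in J_{\nu_j}$ for large $j$. These nodes are therefore pairwise comparable. They lie on one infinite branch, with one value of $k$, and hence $\lambda\in D_k$.

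Moreover, $c\in I_{\nu_j}$, because $c$ lies in the interval of a later node. Consequently

$$y(T_j)-cT_j=T_j\gamma_k(T_j)+O(T_j^N)\quad\text{for every }N.$$

If $k<l$, Taylor's formula shows that $y(t)-ct$ is either $O(t^{k+1})$ or asymptotic to a nonzero multiple of an integer power of $t$. Both contradict the preceding relation. So $k\ge l$ and $\lambda\in D_l$. ∎

## 4 Extremum constrained by two or three Pfaff equations

An open set is *effectively open* if it is the union of a recursively enumerable family of open balls with rational centres and radii.

**4.1. Theorem.** *Let $U$ be as in Definition 3.1 and effectively open, and let $\kappa\in\{1,2,\dots,\infty\}$. There is a polynomial family with integer coefficients such that*

$$M_k=\mathbf R^d\setminus H_k(U)\quad\text{for all }k\le\kappa.$$

*Its forms do not depend on $\lambda$, and they have the properties listed at the end of Theorem 1.4.*

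We use the Davis-Putnam-Robinson-Matiyasevich theorem [8]: every recursively enumerable set of tuples of positive integers is a projection of the set of zeros, in positive integers, of an integer polynomial.

**4.2. Lemma.** *There is an integer polynomial $\Phi(n_1,\dots,n_r,Y)$, where $Y=(t,y,\lambda)$, such that:*

*a) if $Y\in U$, then $\Phi<1$ for some positive integers $n_i$;*

*b) if $\Phi<4$ for some positive integers $n_i$, then $Y\in U$.*

**Proof.** Consider triples $(l,a,a')$ consisting of a positive integer and two vectors of positive integers. Keep those for which the ball of centre $(a-a')/l$ and radius $2/l$ lies in one of the enumerated balls. They form a recursively enumerable set. Let $P$ represent it, and put

$$\Phi=4P^2+|lY-a+a'|^2.$$

If $\Phi<4$, then $P=0$ and $Y$ lies in the corresponding ball. This is b). By Dirichlet's approximation theorem, there are arbitrarily large $l$ for which $lY$ is at distance less than $1$ from an integer vector. This gives a). ∎

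**The construction.** Let $D$ be the degree of $\Phi$, and put

$$L=D+3,\quad m=r+2,\quad K=4(m+3),\quad N(i)=m+1+i(L+1).$$

We take the coordinates $x=(t,y,\eta,u,v,\sigma,w,b,q,g_0,\dots,g_{r+1})$ and write $R=u^2+v^2$. If $\kappa=\infty$, there is one more coordinate $z$. If $\kappa<\infty$, the letter $z$ denotes the polynomial $R-q^{2N(\kappa)}$. Define

$$E=R^mv-b\prod_{i=0}^{r+1}(q\sigma-Rg_i),\qquad V=\eta^2+z^2+E^2+\sigma^K,$$

$$\omega^1=d\sigma-u\,dv+v\,du,\qquad\omega^2=dw-V\,dt,$$

and, only when $\kappa=\infty$,

$$\omega^3=dz-\sigma\,dR-\eta\,dt.$$

The system is solved for $d\sigma$, $dw$ (and $dz$), so the forms are independent. Let $X_t,X_u,X_v$ be the lifts of $\partial_t,\partial_u,\partial_v$ to its kernel. Omitting $\partial_z$ when $\kappa<\infty$, we have

$$[\partial_\eta,X_t]=2\eta\partial_w+\partial_z,\qquad[\partial_\eta,[\partial_\eta,X_t]]=2\partial_w,\qquad[X_u,X_v]\equiv2\partial_\sigma\pmod{\partial_z}.$$

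So the degree of nonholonomy is at most three everywhere.

Put $\Delta_i=g_{i+1}-g_i$. Let $\Omega$ be the set of $(x,\lambda)$ satisfying

(i) $t>0$, $\ |x|^2<4t^2$;

(ii) $q>0$, $\ 0<R<q^L$, $\ w<R^Kq^L$;

(iii) $g_0>2q$, $\ \Delta_0<4q$, $\ \Delta_i>3q$ for $i=\overline{0,r}$, $\ Rg_{r+1}<q\sigma$;

(iv) $\Phi(\Delta_1/\Delta_0,\dots,\Delta_r/\Delta_0,t,y,\lambda)<1$.

The idea is as follows. To enter $\Omega$, a curve must keep $E$ very small while $(u,v)$ turns on a small circle. The ratio $\sigma/R$ measures the angle, and $v$ must almost vanish whenever this ratio passes a value $g_i/q$. This forces the ratios in (iv) to be almost integers.

**4.3. Lemma.** *Fix $\lambda$ and a $C^1$ integral curve $x(t)$ from the origin, parametrized by its coordinate $t$. For all sufficiently small $T$, the relation $(x(T),\lambda)\in\Omega$ implies $(T,y(T),\lambda)\in U$.*

**Proof.** The constants below may depend on the curve and on $\lambda$, but not on $T$. Put

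$$\rho=R(T),\qquad\delta=q(T),\qquad\vartheta_i=g_i(T)/\delta.$$

Then $\delta<2T$, $\rho<\delta^L$ and $2<\vartheta_i<1/\delta$.

*Step 1: the errors are small.* Along the curve, $V$ is nonnegative, vanishes at $0$, and has a Lipschitz constant $\Lambda>0$. For $t\le T$,

$$\frac{V(t)^2}{2\Lambda}\le\int_0^tV\le w(T)<\rho^K\delta^L.$$

Hence

$$\eta,\ z,\ E=O(\rho^{m+3})\quad\text{on }[0,T].\tag{2}$$

*Step 2: the ratios and the radius are almost constant.* By (iii), $\sigma(T)>\rho$. Let $T'$ be the last time before $T$ at which $\sigma=\rho$, and put $I=[T',T]$. On $I$ we have $V\ge\rho^K$, so the length of $I$ is less than $\delta^L$. The coordinates are Lipschitz, whence on $I$

$$q=\delta+O(\delta^L),\qquad g_i/q=\vartheta_i+O(\delta^{L-2}).\tag{3}$$

Let $Q$ be the function $q^{2N(\kappa)}$ if $\kappa<\infty$, and the constant $\rho$ if $\kappa=\infty$. We claim that on $I$

$$R-Q=O(\rho^{m+1}),\qquad Q'/Q=O(1/\delta).\tag{4}$$

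For finite $\kappa$ this follows from (2) and (3). For $\kappa=\infty$, the function $Z=z-\int_0^t\eta$ is $O(\rho^{m+3})$ and satisfies $Z'=\sigma R'$. Since $\sigma\ge\rho$ on $I$,

$$R(T)-R(t)=\Big[\frac Z\sigma\Big]_t^T+\int_t^T\frac{Z\sigma'}{\sigma^2}=O(\rho^{m+1}).$$

This proves (4). In particular, $Q/\rho$ and $R/\rho$ tend to $1$ uniformly on $I$ as $T\to0$.

*Step 3: the integers appear.* On $I$ write $(u,v)=\sqrt R\,(\cos\theta,\sin\theta)$, with $\theta$ of class $C^1$. The equation $\omega^1=0$ reads $\sigma'=R\theta'$.

The function $\sigma/R-g_i/q$ is negative at $T'$ and positive at $T$. Let $t_i$ be its first zero in $I$. On $[T',t_i]$ we have $\sigma/Q=O(1/\delta)$, so (4) gives

$$\theta'=\frac{\sigma'}Q+O(\rho^{m-1})=\Big(\frac\sigma Q\Big)'+O(\delta^{-2}).$$

By (3) and (4), $(\sigma/Q)(t_i)=\vartheta_i+O(\delta^{L-2})$. Integrating, we obtain

$$\theta(t_i)=\theta(T')-(\sigma/Q)(T')+\vartheta_i+O(\delta^{L-2}).$$

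At $t_i$ the product in $E$ vanishes. Thus $v(t_i)=O(\rho^3)$ by (2), and $\sin\theta(t_i)=O(\rho^{5/2})$. It follows that

$$\vartheta_{i+1}-\vartheta_i=\pi n_i+O(\delta^{L-2}),\qquad i=\overline{0,r},$$

with integers $n_i=O(1/\delta)$. By (iii), all $n_i$ are positive and $n_0=1$. Therefore, at time $T$,

$$\Delta_i/\Delta_0=n_i+O(\delta^{L-3}).$$

The first derivatives of $\Phi$ are $O(\delta^{1-D})$ at points of size $O(1/\delta)$. So (iv) gives $\Phi(n_1,\dots,n_r,T,y(T),\lambda)<1+O(\delta)<4$, and Lemma 4.2 b) applies. ∎

**4.4. Lemma.** *If $k\le\kappa$ and $\lambda\in H_k(U)$, then there is a $C^k$ integral curve $x(t)$ from the origin, parametrized by $t$, such that $(x(T_j),\lambda)\in\Omega$ for a sequence $T_j\downarrow0$.*

**Proof.** Take $y$ and $T_j<1$ from Definition 3.1, with $T_{j+1}<T_j/4$. Put $\eta=0$. We define $u,v,\sigma,b,q,g_i$ on the disjoint intervals $(T_j/2,2T_j)$ and set them equal to zero elsewhere.

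Fix $j$. Let $\kappa_j=\kappa$ if $\kappa$ is finite, and $\kappa_j=j$ otherwise. Write $N=N(\kappa_j)$. Choose $n_1,\dots,n_r$ by Lemma 4.2 a) for the point $(T_j,y(T_j),\lambda)$, and put

$$\vartheta_0=\pi,\quad\vartheta_1=2\pi,\quad\vartheta_{i+1}=\vartheta_i+\pi n_i\ \ (i=\overline{1,r}),\quad\vartheta_*=\vartheta_{r+1}+\pi.$$

The function $h(\theta)=\sin\theta/\prod_{i=0}^{r+1}(\theta-\vartheta_i)$ is entire, and $h(0)=0$.

Let $\chi_j$ be smooth, supported in $(T_j/2,2T_j)$, and equal to $1$ near $T_j$. Let $\varphi$ be smooth, supported in $(-1,1)$, with $0\le\varphi\le1=\varphi(0)$. For small $\delta>0$ the function

$$\theta(t)=\vartheta_*\,\varphi\big((t-T_j)/\delta^{L+1}\big)$$

is supported in an interval where $\chi_j=1$. Define

$$q=\delta\chi_j,\quad g_i=\vartheta_iq,\quad(u,v)=q^N(\cos\theta,\sin\theta),\quad\sigma=\delta^{2N}\theta,\quad b=\delta^{N-m}h(\theta).$$

Near each point of the interval, either $\theta\equiv0$ or $q\equiv\delta$. In both cases substitution gives

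$$\sigma'=uv'-vu',\qquad\sigma R'=0,\qquad E=0.$$

For finite $\kappa$ the polynomial $z$ vanishes along the curve. For $\kappa=\infty$ we set $z=0$, and then $\omega^3=0$. Thus $V=\sigma^K$.

Put $\beta_j=\delta^{2NK+L}$, the value of $R^Kq^L$ at $T_j$. The integral of $V$ over our interval is at most $2\vartheta_*^K\delta\beta_j$. By the choice of $N$, the $C^{\kappa_j}$ norms of $u,v,\sigma,b,q,g_i$ are at most $C_j\delta$, with $C_j\ge1$ independent of $\delta$. Choose $\delta=\delta_j$ successively so that

$$C_j\delta_j<T_j^2,\qquad2\vartheta_*^K\delta_j<\tfrac12,\qquad\beta_j<\tfrac12\beta_{j-1}.$$

All derivatives of order at most $\kappa$ of these functions then tend to zero as $t\to0$. With $w=\int_0^tV$ we obtain a $C^k$ integral curve, and

$$w(T_j)\le\tfrac12\sum_{i\ge j}\beta_i<\beta_j.$$

This gives (ii) at $T_j$. Conditions (iii) and (iv) hold by the choice of the $\vartheta_i$. Condition (i) holds for large $j$, because $|y(T_j)|<T_j$ and all coordinates other than $t,y$ are at most $T_j^2$ in absolute value. ∎

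**Proof of Theorem 4.1.** Multiplying (iv) by $\Delta_0^D$, we write $\Omega=\{G_1>0,\dots,G_l>0\}$ with integer polynomials $G_i$. Put $G_0=t^4$. Add coordinates $e,e_0,\dots,e_l$, which do not occur in the forms, and define

$$f=\sum_{i=0}^l\big(e^2G_i-e_i^2-2e^4\big)^2-e^8.$$

Then $f$ vanishes at the origin. If $f<0$, then $e\ne0$ and $e^2G_i>e_i^2+e^4$ for every $i$. Consequently $(x,\lambda)\in\Omega$, $e^2<t^4$ and $e_i^2<t^4G_i$.

Let $\alpha$ be a $C^k$ descent curve, with descent times $\tau_j$. The preceding bounds and (i) give $|\alpha(\tau_j)|\le3t(\tau_j)$ for large $j$. Hence $0<|\alpha'(0)|\le3t'(0)$, and we may use $t$ as parameter. Lemma 4.3 gives $\lambda\in H_k(U)$.

Conversely, let $\lambda\in H_k(U)$ with $k\le\kappa$. Complete the curve of Lemma 4.4 by

$$e=\sum_j\varepsilon_j\chi_j,\qquad e_i=\sum_j\varepsilon_j\big(G_i(x(T_j),\lambda)-2\varepsilon_j^2\big)^{1/2}\chi_j,$$

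summing over large $j$. If $\varepsilon_j>0$ decreases fast enough, these functions are well defined, smooth, and flat at $0$. At $T_j$ we have $f=-\varepsilon_j^8<0$. ∎

## 5 The sets of minimum parameters

**5.1. Lemma.** *For every polynomial family, $M_1$ is $F_\sigma$ and every $M_k$ is coanalytic.*

**Proof.** After rescaling time, descent curves may be taken on $[0,1]$. The pairs $(\lambda,\alpha)$ for which $\alpha$ is a descent curve form a Borel subset of the Polish space $\mathbf R^d\times C^k([0,1],\mathbf R^n)$, since descent can be tested at rational times. The complement of $M_k$ is its projection, hence analytic.

Now let $k=1$. Let $\Pi(x,\lambda)$ be the orthogonal projection on the common kernel of the forms, defined where they are independent. Near the origin, the $C^1$ integral curves are exactly the solutions $\alpha_u$ of

$$\alpha'=\Pi(\alpha,\lambda)u,\qquad\alpha(0)=0,$$

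with $u$ continuous. Let $W_j$ be the set of $\lambda$ for which there are $T\in(0,1/j)$, a vector $v$ and a continuous $u$ on $[0,T]$ such that $\alpha_u$ exists on $[0,T]$ and

$$|v|<2,\quad|\Pi(0,\lambda)v|>1,\quad|u-v|<1/j,\quad f(\alpha_u(T),\lambda)<f(0,\lambda).$$

These sets are open. A descent curve, rescaled so that $|\alpha'(0)|=3/2$, shows that $\lambda\in\bigcap W_j$.

Conversely, let $\lambda\in\bigcap W_j$, with witnesses $T_j,v_j,u_j$. Along a subsequence $v_j\to v$, and $\Pi(0,\lambda)v\ne0$. Let $\mathcal X$ be the complete metric space of continuous $u$ on $[0,\varepsilon]$ with $u(0)=v$ and $|u-v|\le1$. Here $\varepsilon$ is so small that all $\alpha_u$ exist. Let $\mathcal X_i$ be the open set of those $u$ for which $f(\alpha_u(T),\lambda)<f(0,\lambda)$ at some $T<1/i$.

Given $u\in\mathcal X$, consider $\tilde u=u+\chi(u_j-u)$, where $0\le\chi\le1$ is continuous and supported in $(0,T_j)$. For large $j$, this function belongs to $\mathcal X$ and is uniformly close to $u$. If $\chi$ is close enough to $1$ in $L^1(0,T_j)$, Gronwall's inequality gives $\tilde u\in\mathcal X_i$. So each $\mathcal X_i$ is dense, and Baire's theorem provides a descent curve. The complement of $M_1$ is therefore $\bigcap W_j$. ∎

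**Proof of Theorem 1.4.** By Lemma 5.1, it suffices to prove b). Enumerate effectively the rational balls $\mathcal B_1,\mathcal B_2,\dots$ contained in the cone $|y|<t$ of $\mathbf R^2\times\mathbf R^d$. The set

$$\mathcal U=\bigcup_i\mathcal B_i\times\{c\in\mathbf R\mid4^{i-1}c\in\mathbf Z+(1/5,1/2)\}$$

is effectively open. Its section at $c=\sum_{i\in S}4^{-i}$ is $\bigcup_{i\in S}\mathcal B_i$. Thus every open subset of the cone is a section of $\mathcal U$.

Apply Theorem 4.1 to $\mathcal U$, with parameters $(\lambda,c)$, to obtain the forms and $F$. Given a chain $(A_k)$, Lemma 3.2 provides $U$ with $H_k(U)=\mathbf R^d\setminus A_k$. Choose $c$ whose section is $U$. ∎

**5.2. Corollary.** *Let $2\le k\le\infty$. No Borel condition on the Taylor coefficients of the data characterizes the minimum points constrained by $\hat\Gamma_k$ for all polynomial problems. The set of constrained minimum points of a real polynomial, under independent polynomial Pfaff equations, can fail to be Borel.*

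**Proof.** In Theorem 1.4 take $d=1$, $A_1=\emptyset$, and all other $A_k$ equal to one coanalytic non-Borel set $A$. The Taylor coefficients are continuous in $\lambda$, which proves the first assertion. For the second, regard $\lambda$ as a coordinate and add the equation $d\lambda=0$. The set of constrained minimum points meets the $\lambda$-axis in $A$. ∎

This excludes every countable Boolean combination of conditions of Kuhn-Tucker type, of whatever order. By such a condition we mean a finite combination of polynomial equations and inequalities in finitely many derivatives, quantified over finitely many multipliers and vectors.

The next statement uses no real constant.

**5.3. Corollary.** *For each $\kappa$ there are one-parameter polynomial families with integer coefficients, and with forms as in Theorem 1.4 b), such that respectively:*

*a) $M_k\cap\mathbf N$ is $\Sigma^0_2$-complete for $1\le k\le\kappa$;*

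*b) $M_k\cap\mathbf N$ is $\Pi^1_1$-complete for $2\le k\le\kappa$.*

*In particular, for every $k$, neither the integer problems having a constrained minimum at the origin nor those lacking one are recursively enumerable.*

**Proof.** The intervals and times in Lemma 3.2 can be chosen computably. Hence $U$ is effectively open whenever the $W_h$ and $O^k_s$ are uniformly so, and then Theorem 4.1 applies. Write $Z_i=(i-1/2,i+1/2)$. We use two standard complete sets [11].

a) The indices of finite recursively enumerable sets form a $\Sigma^0_2$-complete set. Let $W_h$ be the union of those $Z_i$ for which the $i$-th enumerable set has at least $h$ elements, and let $O^k_s=W_{|s|}$.

b) There is a uniformly computable sequence of trees $\mathcal T_i$ such that the set of $i$ for which $\mathcal T_i$ has no infinite branch is $\Pi^1_1$-complete. Take $W_h=O^1_s=\mathbf R$, and $O^k_s=\bigcup\{Z_i\mid s\in\mathcal T_i\}$ for $k\ge2$. ∎

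**Remark.** In [18], a Pfaff inequality $\omega\ge0$ requires the primitive of $\omega$ along the curve, starting at the base point, to be nonnegative. The inequalities associated with $\omega^1,\dots,\omega^p,-\sum_a\omega^a$ select exactly the integral curves of $\omega^a=0$. These forms are dependent, but they satisfy the Kuhn-Tucker regularity condition [18, Definition 2.2], since every vector in the kernel is tangent to an integral curve. So every chain in Theorem 1.4 is also realized by four Pfaff inequalities, and by three if $k$ is bounded.

## 6 Extremum constrained by nonoscillating curves

The descent curves of §4 oscillate infinitely often. Excluding oscillation restores a finite test. Recall that a *Hardy field* is a field of germs of real functions at $+\infty$ which is closed under differentiation.

**6.1. Definition.** A curve $\alpha$ is *nonoscillating* if the components of $s\mapsto\alpha(1/s)$ belong to one Hardy field. We denote by $N_k$ the set of $\lambda$ with no nonoscillating $C^k$ descent curve, and by $M_{\rm an}$ the set of $\lambda$ with no real analytic descent curve.

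We apply a theorem of Aschenbrenner, van den Dries and van der Hoeven [1, Corollaries 3 and 4]. It concerns finite systems of relations $=$, $<$, $\preccurlyeq$, $\prec$ between differential polynomials with rational coefficients, the last two relations meaning $O$ and $o$. Solvability of such a system in some Hardy field is decidable. If the system depends polynomially on real parameters, the parameters for which it is solvable form a semialgebraic set.

**6.2. Theorem.** *For every polynomial family and every finite $k$, the set $N_k$ is semialgebraic and*

$$M_k\subset N_k\subset M_{\rm an}.$$

*For rational data, membership in $N_k$ is decidable.*

**Proof.** Take unknown germs $X,Y_1,\dots,Y_n$ and write $\partial Y=-X^2Y'$. Consider the system

$$X'=1,\qquad Y_i\prec1,\qquad\partial^jY_i\preccurlyeq1\ \ (j=\overline{1,k}),\qquad1\preccurlyeq\sum_i(\partial Y_i)^2,$$

$$\sum_i\omega^a_i(Y,\lambda)\,\partial Y_i=0,\qquad f(Y,\lambda)<f(0,\lambda).$$

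Given a solution, translate the variable so that $X(s)=s$. Then $\partial=d/dt$ for $t=1/s$. Bounded germs in a Hardy field have limits, so $\alpha(t)=Y(1/t)$ extends to a $C^k$ descent curve.

Conversely, every Hardy field extends to one containing $\mathbf R(s)$, and its elements have eventually constant sign. So a nonoscillating descent curve gives a solution. We apply the quoted theorem, with the coefficients of $f$ and $\omega^a$ as parameters.

Finally, convergent Laurent series in $1/s$ form a Hardy field. Hence analytic curves are nonoscillating, and the inclusions follow. ∎

Thus, for finite $k$, one finite necessary condition for a constrained minimum already guarantees minimality along every regular analytic integral curve.

**Remark.** The results above do not determine the possible sets $M_k$ for a single Pfaff equation of arbitrary degree of nonholonomy, nor the possible sets $M_\infty$ in degree two.
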